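# Analysis of Random Local Search on OneMax with the Obstructive ZeroMax Objective by Counting Level Crossings

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit a theorem of Buzdalov and Buzdalova about Random Local Search on OneMax with the auxiliary objective ZeroMax. Suppose that, whatever the history, ZeroMax is selected with probability at least $\delta$, where $0<\delta<1$. The theorem says that always using probability exactly $\delta$ is optimal, and that for constant $\delta$ even this strategy needs exponential expected time from every non-optimal start. We derive both statements in a few lines from one count of the moves between adjacent fitness levels. For strings of length $N$, we obtain the lower bound $((1-\delta)^{-N}-1)/\delta$, which is attained when the initial string has one zero. This also corrects the original statement: its printed base $1+1/(1-\delta)$ is too large, and the best possible base is $1/(1-\delta)$.**

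## I. Introduction

This paper gives a short proof that a constant rate of random exploration makes objective selection exponentially slow for Random Local Search (RLS) on a OneMax benchmark. We first recall the selection method and the theorem, and then compare our argument with earlier ones.

### A. Auxiliary Objectives and the EA+RL Method

An evolutionary algorithm can profit from objectives other than its target [2], [3]. In the EA+RL method [4], a reinforcement learning agent decides which objective to use in each iteration; see [6] for a recent variant. A basic test for the agent is to maximize OneMax when the harmful objective ZeroMax is also on offer. RLS controlled by greedy Q-learning does so in $\Theta(N\log N)$ expected iterations [5].

### B. The Theorem of Buzdalov and Buzdalova

Buzdalov and Buzdalova [1] studied strategies that always select ZeroMax with probability at least a constant $\delta>0$. Their main result has two parts:

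- The *ideal* strategy, which always uses probability exactly $\delta$, needs exponential expected time from every non-optimal start [1, Theorem 1].
- No strategy in the class is faster in expectation, however it uses the history [1, Theorem 5].

We prove the second part as stated. The first part is printed in [1] with the bound $\Omega((1+\frac1{1-\delta})^N)$, and **in that form it is false**. We prove it with the best possible base, $\frac1{1-\delta}$. Our bound is at least the square of the one that the argument in [1] actually yields (Section IV-A).

### C. Comparison with Earlier Proofs

In [1], the first part is obtained by estimating a recurrence for passage times above a chosen threshold. The second part needs a separate argument: the tree of all histories is truncated, five comparison statements are proved by simultaneous induction over its layers, and the depth is sent to infinity. We know of no later proof of the second part.

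The Markov chain of the ideal strategy is known. It is a case of the two-parameter Ehrenfest urn, whose mean passage times were computed by Krafft and Schaefer [7], and a continuous-time version appears in [8]. Schinazi [9] considers exactly this chain and notes that its mean return time to the all-ones string is $(1-\delta)^{-N}$. This is equivalent to the exact value in our Theorem 1, so we do not claim that value as new. Doerr and Lutzeyer [10] obtain a similar exact value for a hyper-heuristic from the passage-time recurrence.

These calculations concern a fixed chain. One could assemble the whole theorem from standard tools by finding the stationary distribution, invoking Kac's return-time theorem [11], and handling adaptive strategies with a coupling, as in [12].

Our proof needs none of these steps. Its unknowns are the expected numbers of iterations *spent at* each level, which make sense for history-dependent strategies too. They satisfy one two-term relation. For the ideal strategy it is an equation and gives the running time. For any other strategy it is an inequality and gives optimality. Balancing the crossings of a cut [13] and describing a strategy by its visit frequencies [14] are classical ideas. Our contribution is to observe that together they prove both parts at once. No cited result is used in the proofs.

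## II. Benchmark Problem and Algorithm

This section fixes the model, which is that of [1].

### A. The Objectives

Individuals are bit strings of length $N\ge1$. The target objective $f_1$ (OneMax) counts ones, and the obstructive objective $f_0$ (ZeroMax) counts zeros. The *level* of an individual is its number of ones.

### B. RLS Controlled by a Strategy

In each iteration, a strategy selects $f_0$ or $f_1$. RLS flips one uniformly random bit, chosen independently of this selection and of the past, and keeps the result if the selected objective has not decreased. The run starts at a level $x<N$ and stops on reaching level $N$. Its running time is the number of iterations.

Throughout, $0<\delta<1$ and $q=1-\delta$.

**Definition 1.** *Let $\Delta$ be the probability of selecting $f_0$ in an iteration, conditional on the whole preceding history. A strategy is **$\delta$-bounded** if always $\Delta\ge\delta$. The **ideal** strategy always has $\Delta=\delta$.*

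For example, $\varepsilon$-greedy Q-learning selects an objective uniformly at random with probability $\varepsilon>0$. It is therefore $(\varepsilon/2)$-bounded, regardless of what it has learned.

A flipped zero is accepted only under $f_1$, and a flipped one only under $f_0$. So, given the history, an iteration that begins at level $i$ moves

$$\text{to } i+1 \text{ with probability } (1-\Delta)\frac{N-i}{N},\qquad \text{to } i-1 \text{ with probability } \Delta\frac{i}{N}, \tag{1}$$

and otherwise stays at $i$.

## III. Analysis by Counting Level Crossings

Let $V_i$ be the expected number of iterations that begin at level $i$. Then $V_N=0$, and the expected running time is $T(x)=\sum_{i<N}V_i$. A star marks these quantities for the ideal strategy. We write $[i\ge x]$ for $1$ if $i\ge x$ and for $0$ otherwise.

The moves between levels $i$ and $i+1$ alternate in direction. A finished run ends above $i$, and it starts at or below $i$ exactly when $i\ge x$. Hence every finished run satisfies

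$$\#\{\text{moves } i\to i+1\}=\#\{\text{moves } i+1\to i\}+[i\ge x],\qquad 0\le i<N. \tag{2}$$

### A. The Ideal Strategy

**Theorem 1.** *For all $0<\delta<1$ and $0\le x<N$,*

$$T^*(x)\;\ge\;T^*(N-1)\;=\;\frac{(1-\delta)^{-N}-1}{\delta}\;\ge\;(1-\delta)^{-N}.$$

*Proof:* From any level, the run ends within $N$ iterations with probability at least $(q/N)^N$. So $T^*(x)$ is finite, and (2) holds almost surely.

By (1), the probability that iteration $t$ is a move $i\to i+1$ equals $q(N-i)/N$ times the probability that it begins at level $i$. Summing over $t$, the expected number of such moves is $q\frac{N-i}{N}V_i^*$. Downward moves are counted in the same way, so taking expectations in (2) gives

$$q\,\frac{N-i}{N}\,V_i^*=\delta\,\frac{i+1}{N}\,V_{i+1}^*+[i\ge x],\qquad 0\le i<N. \tag{3}$$

For $x=N-1$, this says that $V_{N-1}^*=N/q$ and that $V_i^*=\frac{\delta}{q}\cdot\frac{i+1}{N-i}\,V_{i+1}^*$ for $i<N-1$. Since $\frac{i+1}{N-i}=\binom Ni/\binom N{i+1}$, we get $V_i^*=\frac1\delta\binom Ni(\delta/q)^{N-i}$ for $i<N$. By the binomial theorem,

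$$T^*(N-1)=\frac{(1+\delta/q)^N-1}{\delta}=\frac{q^{-N}-1}{\delta}.$$

This is at least $q^{-N}$, because $1-q^N\ge\delta$. Finally, every run visits level $N-1$ and the ideal strategy has no memory, so $T^*(x)\ge T^*(N-1)$. ∎

### B. Any δ-Bounded Strategy

**Theorem 2.** *For all $0<\delta<1$ and $0\le x<N$, every $\delta$-bounded strategy has $T(x)\ge T^*(x)$.*

*Proof:* We may assume that $T(x)$ is finite, and take expectations in (2) as before. Since $\Delta\ge\delta$, the upward probability in (1) is at most $q(N-i)/N$ and the downward probability is at least $\delta i/N$, whatever the history. Therefore

$$q\,\frac{N-i}{N}\,V_i\;\ge\;\mathbb E\,\#\{\text{moves } i\to i+1\}\;\ge\;\delta\,\frac{i+1}{N}\,V_{i+1}+[i\ge x].$$

Comparing with (3), we see that $V_{i+1}\ge V_{i+1}^*$ implies $V_i\ge V_i^*$. As $V_N=V_N^*=0$, we have $V_i\ge V_i^*$ for all $i$. Summing over $i$ proves the claim. ∎

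This completes the proof of the main result. It also shows that the ideal strategy minimizes the expected time spent at each individual level, among $\delta$-bounded strategies with finite expected running time.

## IV. Discussion

The remarks below concern sharpness. They are not needed for Theorems 1 and 2.

### A. The Base of the Exponential

For constant $\delta$, Theorem 1 gives $T^*(N-1)=\Theta(q^{-N})$. This contradicts the bound $\Omega((1+1/q)^N)$ asserted for the same quantity in [1, Eq. (9)].

The error occurs in the passage to that equation. The preceding estimate [1, Eq. (8)] is the lower bound

$$B=q^{-1}(1+1/q)^{N-L},\qquad\text{where } N-L\le\delta N/2-1.$$

The exponent $N-L=\Theta(N)$ is then replaced by $N$, which changes the order of growth.

Nothing that this argument establishes is lost. Bernoulli's inequality gives $(1+1/q)^\delta\le1+\delta/q=1/q$, so

$$B\le(1+1/q)^{\delta N/2}\le q^{-N/2}.$$

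The bound of Theorem 1 is thus at least $B^2$ for all $N$ and $\delta$.

### B. What if the Run Starts Elsewhere?

The starting level changes the expected time of the ideal strategy by at most a logarithmic factor. Let $H_m=1+\frac12+\dots+\frac1m$.

**Proposition 3.** *For all $0<\delta<1$ and $0\le x<N$, we have $T^*(x)\le H_{N-x}\,T^*(N-1)$.*

*Proof:* Put $\rho_i=\frac{\delta(i+1)}{q(N-i)}$. Equation (3) reads $V_i^*=\rho_iV_{i+1}^*+\frac{N}{q(N-i)}[i\ge x]$. Unrolling it and summing over $i$ gives

$$T^*(x)=\frac Nq\sum_{j=x}^{N-1}\frac{S_j}{N-j},\qquad S_j=\sum_{k=0}^{j}\ \prod_{m=1}^{k}\rho_{j-m}.$$

The $\rho_i$ are positive and increasing, so $S_j\le S_{N-1}$ term by term. The claim follows because $T^*(N-1)=NS_{N-1}/q$. ∎

Since $1-q^N\le N\delta$, we conclude that

$$q^{-N}\le T^*(x)\le NH_N\,q^{-N},\qquad 0\le x<N. \tag{4}$$

So for constant $\delta$, the base $1/(1-\delta)$ cannot be increased for any starting level.

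### C. Exploration That Decreases with N

The authors of [1] ask whether a sufficiently small $\varepsilon=\varepsilon(N)$ restores polynomial time. The bounds (4) allow $\delta$ to depend on $N$. They show that the ideal strategy has polynomial expected running time exactly when $N\ln(1/q)=O(\log N)$, that is, when $\delta=O((\log N)/N)$.

By Theorem 2, the condition $\varepsilon=O((\log N)/N)$ is therefore necessary for $\varepsilon$-greedy Q-learning. We do not claim that it is sufficient for an agent that still has to learn.

## V. Conclusion

For RLS on OneMax with the auxiliary objective ZeroMax, with $0<\delta<1$ and any non-optimal start, one count of level crossings gives the following results:

- The ideal strategy minimizes the expected running time among all $\delta$-bounded strategies.
- Every $\delta$-bounded strategy needs at least $((1-\delta)^{-N}-1)/\delta$ iterations in expectation. The ideal strategy attains this value when started with one zero.
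- In particular, $\varepsilon$-greedy Q-learning with $0<\varepsilon\le1$ needs at least $(1-\varepsilon/2)^{-N}$ iterations in expectation.

## References

[1] M. Buzdalov and A. Buzdalova, "Analysis of Q-learning with random exploration for selection of auxiliary objectives in random local search," in *IEEE Congress on Evolutionary Computation*, 2015, doi:10.1109/CEC.2015.7257102.

[2] J. D. Knowles, R. A. Watson, and D. Corne, "Reducing local optima in single-objective problems by multi-objectivization," in *Evolutionary Multi-Criterion Optimization*, 2001, pp. 269–283.

[3] M. T. Jensen, "Helper-objectives: Using multi-objective evolutionary algorithms for single-objective optimisation," *Journal of Mathematical Modelling and Algorithms*, vol. 3, no. 4, pp. 323–347, 2004.

[4] A. Buzdalova and M. Buzdalov, "Increasing efficiency of evolutionary algorithms by choosing between auxiliary fitness functions with reinforcement learning," in *ICMLA*, 2012, pp. 150–155.

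[5] M. Buzdalov, A. Buzdalova, and A. Shalyto, "A first step towards the runtime analysis of evolutionary algorithm adjusted with reinforcement learning," in *ICMLA*, 2013.

[6] A. Bendahi, A. Fradin, and M. Lerasle, "Unlearning works better than you think: Local reinforcement-based selection of auxiliary objectives," in *GECCO*, 2025, arXiv:2504.14418.

[7] O. Krafft and M. Schaefer, "Mean passage times for tridiagonal transition matrices and a two-parameter Ehrenfest urn model," *Journal of Applied Probability*, vol. 30, pp. 964–970, 1993.

[8] R. Zwanzig, A. Szabo, and B. Bagchi, "Levinthal's paradox," *Proceedings of the National Academy of Sciences USA*, vol. 89, no. 1, pp. 20–22, 1992.

[9] R. B. Schinazi, "Randomness versus selection in genome evolution," arXiv:2008.04112, 2020.

[10] B. Doerr and J. F. Lutzeyer, "Hyper-heuristics can profit from global variation operators," arXiv:2407.14237, 2024.

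[11] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bulletin of the American Mathematical Society*, vol. 53, pp. 1002–1010, 1947.

[12] B. Doerr, "Better runtime guarantees via stochastic domination," arXiv:1801.04487, 2018.

[13] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[14] C. Derman, *Finite State Markovian Decision Processes*. Academic Press, 1970.
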